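# Sharp Identification and Root-n Inference in Functional Hybrid Factor Regression with Unrestricted Spatial Covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper studies the functional hybrid factor regression model of Huang & Zhu (2022), in which an image depends on observed covariates, hidden factors and a random individual function. We assume independent and identically distributed subjects, dense grids, smoothness and moment conditions, and independence of the individual function from the covariates and factors. Its spatial covariance is unrestricted, and the fixed number of factors is unknown.

Our estimator uses the sum of two images as an instrument for their difference. When effects and loadings are orthogonal, we find the necessary and sufficient condition on the law of the covariates and factors for an effect to be identified throughout the model. Whenever it holds, the estimator obeys a root-n functional central limit theorem centred at the true effect. Orthogonality can be removed when the factors take finitely many values and satisfy an overlap condition. We also give conditions for recovering the factors, show that neither can be dropped, and construct simultaneous confidence bands. All limits are for fixed parameter values.

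*Some key words:* Batch effect; Functional response; Hidden factor; Identification; Simultaneous confidence band; Surrogate variable analysis.

## 1. INTRODUCTION

Large imaging studies pool subjects across sites, scanners and acquisition protocols. Some of these sources of heterogeneity go unrecorded, and they bias the estimated effect of any covariate with which they are associated. Images also vary smoothly from one subject to another. Since such variation has large principal components of its own, it is hard to tell apart from a hidden factor.

Huang & Zhu (2022) introduced a model containing both kinds of variation. Their Theorem 1 states that their estimated factors span the true factor space in probability, and that their effect estimator has a Gaussian limit about its own expectation. The method takes the leading singular vectors of the residuals as factors, and its key assumption is that effects and loadings are orthogonal. Both features are restrictive. Proposition 1 below shows that principal component scores of the smoothed residuals are consistent only if almost every individual function is exactly orthogonal to the loadings. Orthogonality of effects and loadings is doubtful when a disease and a scanner alter the same anatomical region.

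Two lines of work bear on these problems. The first is surrogate variable analysis and its descendants (Leek & Storey, 2007; Lee et al., 2017; Wang et al., 2017; McKennan & Nicolae, 2019; Bing et al., 2022, 2024; Ouyang et al., 2026). These methods learn the factors from many responses whose errors are independent or weakly dependent. A finer imaging grid does not produce that regime, because it does not average out a smooth individual function.

The second line uses distributional information, such as characteristic functions (Kotlarski, 1967), heteroscedasticity (Rigobon, 2003; Lewbel, 2012; Zou et al., 2026) or cumulants (Ge & Zou, 2016). For finitely many hidden classes, Gardner (2020) relies on auxiliary variables. Gassiat & Rousseau (2016) obtain root-n estimators in translation mixtures with unknown noise, using serial dependence of the labels. Kitamura & Laage (2018) identify regression mixtures from ratios of conditional transforms. Their basic results require non-parallel regression functions, whereas hidden batches give parallel ones.

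Here we bring distributional information to the functional model and strengthen the theorem of Huang & Zhu in three respects, under the sampling and regularity conditions of Assumptions 1–3 below.

First, under orthogonality, we determine exactly which laws of the covariates and factors identify an effect when the law of the individual function is unknown. One estimator attains a root-n Gaussian limit, centred at the truth, for every such law.

Second, for finite-valued factors with overlap, we obtain a limit of the same kind without orthogonality. No sparsity, negative controls or auxiliary variables are used, and the mixture itself need not be identified.

Third, when every factor direction is visible in the sense of §2.1, we recover the factors under a range condition much weaker than the one that principal components need. For overlapping batches that depend on the covariates, with Gaussian noise and a logarithmic strengthening of this condition, we also attain the covariance of least squares with the batches observed.

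The full list of conditions for the theorem of Huang & Zhu appears in a supplement that we have not consulted. Our comparisons refer to the model, procedure and orthogonality assumption as described in their article.

## 2. METHODS

### 2.1. *The model and a pairwise identity*

Let $\mathcal S=[0,1]^d$ carry a probability measure $\mu$ with a positive density. For subjects $i=1,\ldots,n$ we observe $x_i=(1,x_{*i}^\top)^\top\in\mathbb R^p$, where $p\ge2$, and $J$ imaging features at grid points $s_1,\ldots,s_{n_v}$:

$$y_i(s_k)=y_i^\circ(s_k)+\epsilon_{ik},\qquad y_i^\circ(s)=B(s)x_i+\Gamma(s)z_i+\eta_i(s).\tag{1}$$

Here $z_i\in\mathbb R^q$ is hidden, $\eta_i$ is the individual function and $\epsilon_{ik}$ is measurement error. The matrices $X$ and $Z$ have rows $x_i^\top$ and $z_i^\top$, and $P_Z$ denotes projection onto the columns of $Z$.

Let $\mathbb H=L^2(\mu)^J$, with inner product $\langle\cdot,\cdot\rangle$. We regard $B$ and $\Gamma$ as linear maps into $\mathbb H$, write $\top$ for adjoints and $+$ for Moore–Penrose inverses, and let $\Sigma$ be the covariance operator of $\eta$. For a known nonzero positive semidefinite matrix $W$, put

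$$[f,g]=\int f(s)^\top Wg(s)\,d\mu(s).$$

Huang & Zhu use $W=I_J-J^{-1}1_J1_J^\top$.

Define

$$\Sigma_x=E(xx^\top),\quad A=E(zx^\top)\Sigma_x^{-1},\quad w=z-Ax,\quad \Sigma_w=E(ww^\top).$$

Unadjusted least squares estimates $B^*=B+\Gamma A$, with residual $r=\Gamma w+\eta$. For two independent subjects, define the *visible subspace* $V$ as the smallest linear subspace of $\mathbb R^q$ such that

$$E(w_1-w_2\mid x_1,x_2,z_1+z_2)\in V\quad\text{almost surely}.\tag{2}$$

It depends only on the law of $(x,z)$.

Our method rests on the following identity. For every bounded measurable scalar function $g$,

$$E\{(r_1-r_2)\,g(x_1,x_2,y_1^\circ+y_2^\circ)\}\in\Gamma V.\tag{3}$$

To see this, exchange $\eta_1$ and $\eta_2$. The joint law and the value of $g$ are unchanged, so the term containing $\eta_1-\eta_2$ vanishes. In the remaining term, integrating out $\eta_1+\eta_2$ turns $g$ into a function of $(x_1,x_2,z_1+z_2)$, and (2) applies. Symmetry of pairwise differences has been used in other models by Honoré & Powell (1994).

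### 2.2. *Estimation procedure*

The procedure has three steps. Put $\tau_n=n^{-1/2}\log n$ and $\lambda_n=n^{-1/8}$. An estimator is set to zero if a required inverse or selection does not exist.

**Step 1: smoothing and unadjusted regression.** With local linear or similar weights $\varrho_k$, form $\tilde y_i(s)=\sum_k\varrho_k(s)y_i(s_k)$. Regress $\tilde y_i$ on $x_i$ to obtain the coefficient $\hat B^*$, the residuals $\hat r_i$ and their empirical covariance operator $\hat R$.

**Step 2: singular value decomposition of pairwise moments.** Fix a dense sequence $(\xi_l,\xi_l',t_l)$ in $\mathbb R^p\times\mathbb R^p\times\mathbb H$, and any integers $L_n\to\infty$. Let

$$g_l(i,j)=\cos(\xi_l^\top x_i+\xi_l'^\top x_j+\langle t_l,\tilde y_i+\tilde y_j\rangle),\qquad \hat D_l=n^{-2}\sum_{i,j}(\hat r_i-\hat r_j)g_l(i,j).$$

Define $\hat D:\ell^2\to\mathbb H$ by $\hat Dv=\sum_{l\le L_n}l^{-2}v_l\hat D_l$. Let $\hat k$ be the number of its singular values above $\tau_n$, and let $\hat F$ collect the corresponding left singular functions.

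**Step 3: bias correction and factor scores.** When effects and loadings are orthogonal, we use the projection correction of Lee et al. (2017) and Huang & Zhu (2022):

$$\hat B=\hat B^*-\hat F[\hat F,\hat F]^{-1}[\hat F,\hat B^*].\tag{4}$$

The estimated factor matrix $\hat G$ has rows $\hat z_i^\top$, which are regularized Bartlett (1937) scores:

$$\hat z_i=\hat T(\tilde y_i-\hat Bx_i),\qquad \hat T=\{\hat F^\top(\hat R+\lambda_n)^{-1}\hat F\}^{-1}\hat F^\top(\hat R+\lambda_n)^{-1}.\tag{5}$$

### 2.3. *Bias correction without orthogonality*

For finite-valued factors we replace (4) as follows. Choose compact convex cells $\mathcal X_1,\ldots,\mathcal X_p\subset\mathbb R^{p-1}$ such that any $p$ points, one from each cell, are affinely independent. For a single covariate, any two disjoint compact intervals will do. Fix $f\in\mathbb H$ and put $u_i=\langle f,\tilde y_i\rangle$. We first estimate $b=B^\top f=(b_1,b_*^\top)^\top$.

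*Pilot fit.* Let $\hat\varphi_a(\beta,t)$ be the average of $\exp\{\mathrm it(u_i-\beta^\top x_{*i})\}$ over subjects with $x_{*i}\in\mathcal X_a$. For $\theta=(\beta,\gamma,\pi)$, put

$$Q_a(t)=\sum_{k=1}^K\pi_{ak}e^{\mathrm it\gamma_k},\qquad \hat\Delta_a(\theta)=\hat\varphi_a(\beta,\cdot)Q_1-\hat\varphi_1(\beta,\cdot)Q_a.$$

We measure $\hat\Delta=(\hat\Delta_2,\ldots,\hat\Delta_p)$ in $L^2[-1,1]^{p-1}$. For positive integers $K\le m$, let $\Theta_{K,m}$ be the polytope

$$|\beta|_\infty\le m,\quad\gamma_1=0,\quad m^{-1}\le\gamma_{k+1}-\gamma_k\le m,\quad\pi_{ak}\ge m^{-1},\quad\textstyle\sum_k\pi_{ak}=1.$$

List these polytopes in a fixed order. For each, draw once, independently of the data, a linear form $\ell$ with independent standard normal coefficients. Select the first polytope containing a point with $\|\hat\Delta(\theta)\|\le\tau_n$. Let $\tilde\theta$ minimize $\ell$ over these points, and write $\tilde Q_a$ for its polynomials.

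Cross-multiplying characteristic functions to remove unknown noise, and restricting the fit to a selected compact set, follow Gassiat & Rousseau (2016).

*One-step correction.* For $\gamma,\gamma'\in\mathbb R^K$, let $N(\gamma,\gamma')$ be the $K^2$-dimensional space of complex solutions of

$$\prod_{k,l=1}^K\{d/dt-\mathrm i(\gamma_k+\gamma_l')\}\,v=0.$$

Let $\hat\Pi$ project $L^2[-1,1]$ onto the orthogonal complement of $\hat\varphi_1(\tilde\beta,\cdot)N(\tilde\gamma,\tilde\gamma)$. With $\hat J_a=\partial_\beta\hat\Delta_a(\tilde\theta)$, define

$$\hat{\mathcal L}v=\mathop{\rm argmin}_{\delta\in\mathbb R^{p-1}}\sum_{a=2}^p\|\hat\Pi\{\tilde Q_1(v_a-\hat J_a^\top\delta)\}\|^2,\qquad \hat b_*=\tilde\beta-\hat{\mathcal L}\hat\Delta(\tilde\theta),\tag{6}$$

and $\hat b_1=\bar u-\hat b_*^\top\bar x_*$. This is an orthogonalization in the sense of Neyman (1959). The space $N$ is large enough to absorb all errors in the mixture, even when the mixture is unidentified.

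*Assembly.* Fix an orthonormal basis $f_1,f_2,\ldots$ of $\mathbb H$, and write $f_{1:m}=(f_1,\ldots,f_m)$. Take the least $m\ge\hat k$ for which the $\hat k$th singular value of $f_{1:m}^\top\hat F$ exceeds $\tau_n$. Let $\hat b_{1:m}$ be the $m\times p$ matrix whose rows are the above estimates for $f_1,\ldots,f_m$. Set

$$\hat B=\hat B^*-\hat F(f_{1:m}^\top\hat F)^+(f_{1:m}^\top\hat B^*-\hat b_{1:m}).\tag{7}$$

If $\hat k=0$, both (4) and (7) mean $\hat B=\hat B^*$.

### 2.4. *Inference procedure*

Let $\vartheta(s)$ be one coordinate of $B(s)c$, for a given $c\in\mathbb R^p$. We construct a simultaneous band from random half-samples, a device going back at least to Hartigan (1969).

- Assign each subject to one of two halves by a fair coin.
- Compute $\hat\vartheta_+$ and $\hat\vartheta_-$ on the two halves, keeping the smoother, tuning constants and linear forms unchanged. Record $\|\hat\vartheta_+-\hat\vartheta_-\|_\infty/2$.
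- Repeat $M$ times, and report $\hat\vartheta(s)\pm d_{(j)}$, where $d_{(j)}$ is the $j$th smallest recorded value.

## 3. ASYMPTOTIC PROPERTIES

This section gives the theory for §§2.2–2.4, with proofs in the Appendix. Write $\|f\|_\alpha=\|f\|_\infty+\sup_{s\ne s'}|f(s)-f(s')|/|s-s'|^\alpha$. The functions $B$ and $\Gamma$ and the laws of $(x,z)$ and $\eta$ do not change with $n$.

*Assumption 1.* Subjects are independent and identically distributed. Within a subject, $(x,z),\eta,\epsilon_1,\ldots,\epsilon_{n_v}$ are mutually independent, and $\eta$ and the $\epsilon_k$ have mean zero. The vector $(x,z)$ has a nonsingular second moment matrix and a moment generating function that is finite near zero.

*Assumption 2.* The functions $B$ and $\Gamma$ are twice continuously differentiable, and the columns of $\Gamma$ are linearly independent. Also $E\|\eta\|_{\alpha_0}^4<\infty$ for some $\alpha_0\in(0,1]$, and $E|\epsilon_k|^\nu$ is uniformly bounded for some $\nu\ge4$ with $\nu>d$.

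*Assumption 3.* The grid and weights are nonrandom. The weights reproduce affine functions, vanish for $|s-s_k|>h$, and satisfy $\|\varrho_k\|_\infty+h\,\mathrm{Lip}(\varrho_k)\le C/(n_vh^d)$. Each ball of radius $h$ contains at most $Cn_vh^d$ grid points. Moreover $nh^4\to0$ and $n_vh^{d+2d/\nu+\delta_0}\to\infty$ for some $\delta_0>0$.

The next two assumptions are alternatives.

*Assumption 4 (orthogonality).* The matrix $[\Gamma,\Gamma]$ is nonsingular and $[\Gamma,B]=0$.

*Assumption 5 (finite support and overlap).* The factor $z$ takes finitely many values and has mean zero. Each value occurs jointly with each event $x_*\in\mathcal X_a$ with positive probability.

Centring $z$ only fixes the meaning of the intercept. If every value has positive probability given $x$, small balls around $p$ affinely independent support points of $x_*$ serve as cells.

We call an estimator *asymptotically linear* if its error is $n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$ in supremum norm. Here $\psi_i$ must be a fixed function of $(x_i,z_i,\eta_i)$ with mean zero and $E\|\psi_i\|_\alpha^2<\infty$ for some $\alpha>0$. The error multiplied by $n^{1/2}$ then converges weakly, in supremum norm, to a centred Gaussian process with covariance $E\{\psi(s)\psi(s')^\top\}$.

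*Asymptotics of estimation.* Let $g_l^\circ$ be $g_l$ with $y^\circ$ in place of $\tilde y$, and put

$$Dv=\sum_{l\ge1}l^{-2}v_lE\{(r_1-r_2)g_l^\circ(1,2)\}.$$

Lemma 2 shows that $D$ has range $\Gamma V$. Fix a basis $F$ of this space, let $U=D^+F$ have rows $U_l$, and put $g_{ij}=\sum_ll^{-2}g_l^\circ(i,j)U_l$. With $E_1$ denoting expectation given subject 1, define

$$\zeta_1=E_1\{(r_1-r_2)(g_{12}-g_{21})\}-2F-r_1x_1^\top\Sigma_x^{-1}E\{(x_1-x_2)g_{12}\}.\tag{8}$$

**THEOREM 1.** *Under Assumptions 1–3, the following hold for each $c\in\mathbb R^p$.*

*(i) With probability tending to one, $\hat k=\dim V$. The span of $\hat F$ has a basis that is asymptotically linear for $F$, with influence function $\zeta$.*

*(ii) Suppose that Assumption 4 holds and $Ac\in V$. For the estimator (4), $n^{1/2}(\hat B-B)c$ converges weakly to a centred Gaussian process. More precisely, $\hat Bc$ is asymptotically linear for $Bc$, with*

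$$\psi=(I-P)(rx^\top\Sigma_x^{-1}c-\zeta\kappa)-F[F,F]^{-1}[\zeta,Bc],\tag{9}$$

*where $P=F[F,F]^{-1}[F,\cdot]$ and $F\kappa=\Gamma Ac$. If $V=\mathbb R^q$, the convergence also holds conditionally on $(X,Z)$, in probability.*

*(iii) Suppose that $Ac\notin V$. There are two models satisfying Assumptions 1–4, both with the given law of $(x,z)$, that have the same law of the data and different values of $Bc$.*

Thus any law of $(x,z)$ that permits identification throughout the model also permits root-n inference. The estimator needs no knowledge of that law, of $q$ or of $\Sigma$. The next theorem removes orthogonality.

**THEOREM 2.** *Under Assumptions 1–3 and 5, for almost every draw of the linear forms, the estimator (7) is asymptotically linear for $B$. In particular, $n^{1/2}(\hat B-B)$ converges weakly to a centred Gaussian process.*

An effect may here coincide with a loading function. Moreover, neither theorem requires that the factors themselves be recoverable. Their recovery depends on the range condition

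$$\mathrm{ran}(\Gamma)\cap\mathrm{ran}(\Sigma^{1/2})=\{0\}.\tag{10}$$

Conditions of this type govern perfect classification of functional data (Delaigle & Hall, 2012; Berrendero et al., 2018). We say that $\hat G$ *recovers* $Z$ if $\|P_{\hat G}-P_Z\|\to0$ in probability, in operator norm.

**THEOREM 3.** *Under Assumptions 1–3, the following hold.*

*(i) Use (4) under Assumption 4, or (7) under Assumption 5. If $V=\mathbb R^q$ and (10) holds, then $\hat G$ recovers $Z$.*

*(ii) If $V\ne\mathbb R^q$, no estimator recovers $Z$ in all models satisfying Assumptions 1–4 with the given law of $(x,z)$.*

*(iii) If (10) fails, $\eta$ is Gaussian and $z$ has a Lebesgue density given $x$, no estimator recovers $Z$, even when all parameters and laws are known.*

Condition (10) is equivalent to $\Omega(\lambda)\to0$ as $\lambda\downarrow0$, where $\Omega(\lambda)=\mathrm{tr}[\{\Gamma^\top(\Sigma+\lambda)^{-1}\Gamma\}^{-1}]$.

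**COROLLARY 1.** *Under Assumptions 1–3 and 5, suppose that $z$ takes exactly $q+1$ values, called batches, and is not independent of $x$. Suppose also that $\eta$ and the $\epsilon_k$ are Gaussian and that $\Omega(\lambda)\log(1/\lambda)\to0$. Compute (5) using (7), and cluster the $\hat z_i$ into $\hat k+1$ groups by single linkage.*

*With probability tending to one, the groups are the batches. If $c_1=0$, least squares adjusted for these groups estimates $Bc$ with a centred root-n Gaussian limit whose covariance is that obtained with $Z$ observed:*

$$c^\top\{\Sigma_x-E(xz^\top)E(zz^\top)^{-1}E(zx^\top)\}^{-1}c\;\Sigma(s,s').$$

The procedure of Huang & Zhu rests on the leading residual singular vectors recovering $Z^*=(I-P_X)Z$. The next result describes when this is possible for smoothed residuals. Let $\sigma_q$ be the smallest positive eigenvalue of $\Gamma\Sigma_w\Gamma^\top$, and let $\Sigma_n$ be the covariance of the smoothed version of $\eta+\epsilon$.

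**PROPOSITION 1.** *Under Assumptions 1–3, the following hold.*

*(i) If the $q$ leading principal component score vectors of the $\hat r_i$ recover $Z^*$, then $\Sigma\Gamma=0$ and $\|\Sigma\|\le\sigma_q$.*

*(ii) Suppose that Assumption 4 holds, $\Sigma\Gamma=0$, $\|\Sigma\|<\sigma_q$ and $\sup_{s,s'}|\Sigma_n(s,s')-\Sigma(s,s')|=o(n^{-1/2})$. Take the $q$ leading eigenfunctions of $\hat R$ as $\hat F$. Then, whatever $V$ is, (4) is asymptotically linear for $B$ and $\hat G$ recovers $Z$.*

Part (ii) gives a limit centred at the truth in the spectrally separated case as well. The condition $\Sigma\Gamma=0$ implies (10), but is far stronger.

*Asymptotics of inference.* The band of §2.4 has asymptotically exact coverage.

**THEOREM 4.** *Under the conditions of Theorem 1(ii) or Theorem 2, suppose that the limit process of $\hat\vartheta$ is not identically zero. For fixed $1\le j\le M$,*

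$$\mathrm{pr}\{|\hat\vartheta(s)-\vartheta(s)|\le d_{(j)}\ \text{for all }s\in\mathcal S\}\to j/(M+1).$$

## 4. EXAMPLES

*One factor.* If $w$ is independent of $x$, symmetry gives $V=\{0\}$, and Lemma 2 gives the converse. Hence for $q=1$ the factor is visible unless it is an affine function of the covariates plus independent noise. Any nonlinearity of its conditional mean, heteroscedasticity or change of shape suffices.

*The two parts of Assumption 5.* Let $x_*$ and $w$ be independent and uniform on $\{-1,1\}$, and let $z=x_*+w$. This factor has finite support but no overlap. If instead $w$ is standard normal, $z$ has the same support in both groups, but that support is not finite. In both cases $V=\{0\}$ and the slope is unidentified, by Theorem 1(iii). So neither requirement can simply be deleted.

*A finite-rank individual function.* In the simulations of Huang & Zhu, each coordinate of $\eta$ is a nondegenerate Gaussian affine function, and $\Gamma(s)=2^{1/2}(-\sin\pi s,\cos2\pi s)^\top$. Since $\int_0^1\sin(\pi s)\,ds\ne0$, we have $\Sigma\Gamma\ne0$, so the scores in Proposition 1 are inconsistent. However, $\Gamma$ is not affine, so $\Omega(\lambda)=O(\lambda)$. With these functions, Gaussian errors and any overlapping binary batch that depends on $x$, Corollary 1 applies for every smooth $B$. Their own simulated factor follows a linear location model and is not visible.

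## 5. DISCUSSION

The main requirement of our method is that the individual function have the same law at all values of the covariates and factors. Lack of correlation is not enough for (3), and a covariate that changes the variability of $\eta$ can be mistaken for evidence of a hidden factor. We also treat the factors as random, although Theorem 1(ii) includes a conditional statement.

Our limits are pointwise in the parameters. We do not claim uniform coverage near laws at which a factor ceases to be visible, and we do not claim that (4) or (7) is efficient. The pilot fit in §2.3 is a nonconvex problem, and we have not studied finite-sample performance. Optimal choice of the instruments, and rates for continuous bounded factors without orthogonality, remain open here.

## APPENDIX

### A.1. *Preliminaries*

Write $\mathbb P_n$ for the sample mean. For independent copies of a random function $\Psi$ on a cube,

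$$E\|\mathbb P_n\Psi-E\Psi\|_\infty^2\le Cn^{-1}E\|\Psi\|_\alpha^2.\tag{A1}$$

Indeed, after symmetrization the sum is conditionally sub-Gaussian for the metric $(\sum_i\|\Psi_i\|_\alpha^2)^{1/2}|s-s'|^\alpha$, whose entropy integral is finite. Dudley's inequality gives (A1). In particular, a centred influence function $\psi_n$ may be replaced by $\psi$ whenever $E\|\psi_n-\psi\|_\alpha^2\to0$.

We use the Jain–Marcus theorem in the following form (van der Vaart & Wellner, 1996, Example 2.11.13). Let $\psi_i$ be independent and centred, with $n^{-1}\sum_iE\|\psi_i\|_\alpha^2=O(1)$. If their supremum norms satisfy the Lindeberg condition and their averaged covariances converge pointwise, then $n^{-1/2}\sum_i\psi_i$ converges weakly to the corresponding Gaussian process.

By Taylor expansion, asymptotic linearity is preserved by inner products, smooth finite-dimensional maps, and multiplication by asymptotically linear matrices.

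Let $S$ denote the smoother. Put $B_n=SB$, $\Gamma_n=S\Gamma$, $e_i=S(\eta_i+\epsilon_i)$, $B_n^*=B_n+\Gamma_nA$ and $r_{ni}=\Gamma_nw_i+e_i$. Then $\tilde y_i=B_n^*x_i+r_{ni}$.

**LEMMA 1.** *There are $\alpha,c_0>0$ such that $E\|e-\eta\|_\alpha^4=O(n^{-c_0})$. For twice continuously differentiable $f$, we have $\|Sf-f\|_\infty=o(n^{-1/2})$ and $\|Sf-f\|_\alpha\to0$.*

*Proof.* Choose $0<\alpha<\min(\alpha_0,1-d/\nu,\delta_0/2)$. Reproduction of affine functions gives $\|Sf-f\|_\infty=O(h^2)$ for twice continuously differentiable $f$.

For Hölder $f$, we have $\|Sf-f\|_\infty\le Ch^{\alpha_0}\|f\|_{\alpha_0}$. If $|s-s'|\le h$, then

$$|Sf(s)-Sf(s')|=\Big|\sum_k\{\varrho_k(s)-\varrho_k(s')\}\{f(s_k)-f(s)\}\Big|\le C|s-s'|h^{\alpha_0-1}\|f\|_{\alpha_0}.$$

Using the supremum bound when $|s-s'|>h$, we get $\|Sf-f\|_\alpha\le Ch^{\alpha_0-\alpha}\|f\|_{\alpha_0}$.

The Marcinkiewicz–Zygmund inequality bounds the $\nu$th moments of $S\epsilon(s)$ and $h\nabla S\epsilon(s)$ by $C(n_vh^d)^{-\nu/2}$, for almost every $s$. Morrey's inequality on cubes of side $h$ gives

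$$\|f\|_\alpha\le Ch^{-\alpha-d/\nu}(\|f\|_{L^\nu}+h\|\nabla f\|_{L^\nu}).$$

Hence $E\|S\epsilon\|_\alpha^\nu\le C(n_vh^{d+2d/\nu+2\alpha})^{-\nu/2}$, which is bounded by a positive power of $h$. Since $h=o(n^{-1/4})$, the lemma follows. ∎

Consequently $\hat B^*$ is asymptotically linear for $B^*$, with influence function $rx^\top\Sigma_x^{-1}$.

**LEMMA 2.** *(i) Let $\Phi(\xi,\omega)=E\exp(\mathrm i\xi^\top x+\mathrm i\omega^\top w)$. Whenever $\omega-\omega'\perp V$,*

$$\Phi(\xi,\omega)\Phi(0,\omega')=\Phi(\xi,\omega')\Phi(0,\omega).\tag{A2}$$

*In particular, $u^\top w$ is independent of $x$ for every $u\perp V$.*

*(ii) The range of $D$ is $\Gamma V$.*

*Proof.* (i) Let $u\perp V$. By (2),

$$E[u^\top(w_1-w_2)\exp\{\mathrm i\xi^\top x_1+\mathrm i\omega^\top(w_1+w_2)\}]=0.$$

Thus, near $\omega=0$, the derivative of $\Phi(\xi,\omega)/\Phi(0,\omega)$ in the direction $u$ vanishes. This proves (A2) for small $\omega$ and $\omega'$. The exponential moment makes both sides real-analytic on the linear space $\{(\omega,\omega'):\omega-\omega'\perp V\}$, so they agree throughout it. Taking $\omega'=0$ gives independence.

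(ii) By the argument for (3), the $l$th column of $D$ is $l^{-2}\Gamma v_l$, where $v_l=E\{(w_1-w_2)g_l^\circ(1,2)\}\in V$. Suppose that $u\perp v_l$ for all $l$. We show that $u\perp V$.

By density and continuity, the corresponding cosine moment vanishes at every $(\xi,\xi',t)$. Shifting the intercept entry of $\xi$ shows that the sine moment vanishes too. Hence

$$(Ee^{\mathrm i\langle t,\eta\rangle})^2\,\Psi(\xi+B^\top t,\ \xi'+B^\top t,\ \Gamma^\top t)=0,$$

where

$$\Psi(\xi,\xi',\omega)=E[u^\top(w_1-w_2)\exp\{\mathrm i\xi^\top x_1+\mathrm i\xi'^\top x_2+\mathrm i\omega^\top(z_1+z_2)\}].$$

The first factor is nonzero for small $t$, and $\Gamma^\top$ is onto. So $\Psi$ vanishes near zero, and then everywhere by analyticity. Uniqueness of Fourier transforms gives $E\{u^\top(w_1-w_2)\mid x_1,x_2,z_1+z_2\}=0$. Therefore $u\perp V$. ∎

### A.2. *Proof of Theorem 1*

*Part (i).* Put $D_{nl}=E\{(r_{n1}-r_{n2})g_l(1,2)\}$, and form $D_n$ from these columns as in Step 2. Identity (3) applies exactly to the smoothed data, so $\mathrm{ran}(D_n)\subset\Gamma_nV$. Lemma 1 and dominated convergence give $\|D_n-D\|\to0$.

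Let $\phi_l=\exp(\mathrm i\xi_l^\top x+\mathrm i\langle t_l,\tilde y\rangle)$, and define $\phi_l'$ using $\xi_l'$. Then

$$\hat D_l=\mathrm{Re}\{\mathbb P_n(\hat r\phi_l)\mathbb P_n\phi_l'-\mathbb P_n\phi_l\,\mathbb P_n(\hat r\phi_l')\},\qquad\hat r=r_n-(\hat B^*-B_n^*)x.$$

Let $a_l$ be the sum of the supremum-norm deviations from expectation of the sample means of $\phi_l,\phi_l',x\phi_l,x\phi_l',r_n\phi_l,r_n\phi_l'$. By (A1), $Ea_l^2\le C/n$ uniformly in $l$. Also $a_0=\|\hat B^*-B_n^*\|_\infty=O_p(n^{-1/2})$.

Expanding the products, we find that $\|\hat D_l-D_{nl}\|_\infty\le C(a_l+a_0)$, and that the remainder after linearization is at most $C(a_l^2+a_0a_l)$. Summing with weights $l^{-2}$ yields

$$\sup_{\|v\|\le1}\|(\hat D-D_n)v\|_\infty=O_p(n^{-1/2}),\qquad(\hat D-D_n)U=\mathbb P_n\zeta+o_p(n^{-1/2}).\tag{A3}$$

For the second statement, the linear term is the smoothed and truncated version of (8). It converges to $\zeta$ in mean square for $\|\cdot\|_\alpha$, by Lemma 1 and dominated convergence.

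Let $k=\dim V$. By Weyl's inequality, the $(k+1)$th singular value of $\hat D$ is $O_p(n^{-1/2})$, while the first $k$ have positive limits. Thus $\hat k=k$ with probability tending to one.

Let $\hat U$ be the projection of $U$ onto the leading $k$-dimensional right singular space of $\hat D$. The columns of $U$ span the corresponding space of $D$, so $\hat U\to U$ in probability, and $\hat D\hat U$ spans the same space as $\hat F$. Since $SF$ is eventually a basis of $\Gamma_nV$, we can write $D_n\hat U=(SF)O_n$, with $O_n\to I$ in probability. By (A3) and Lemma 1,

$$\hat D\hat UO_n^{-1}=SF+(\hat D-D_n)U+o_p(n^{-1/2})=F+\mathbb P_n\zeta+o_p(n^{-1/2}).$$

*Part (ii).* Formula (4) is invariant to the choice of basis, so we use the basis just found. We have $B^*c=Bc+F\kappa$ and $[F,Bc]=0$, which give $(I-P)B^*c=Bc$. The derivative of $PB^*c$ with respect to $F$, in the direction $\dot F$, is

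$$(I-P)\dot F\kappa+F[F,F]^{-1}[\dot F,Bc].$$

The expansions of $\hat B^*$ and of the basis now give (9).

Suppose that $V=\mathbb R^q$. The exchange argument for (3) remains valid conditionally on $(x_1,z_1,x_2,z_2)$. Hence $E(r\mid x,z)$ and the columns of $E(\zeta\mid x,z)$ lie in $\mathrm{ran}(\Gamma)$. Both $I-P$ and $[\cdot,Bc]$ annihilate this space, so $E(\psi\mid x,z)=0$.

For almost every sequence $(x_i,z_i)$, the strong law therefore verifies the Jain–Marcus conditions for the conditional laws of the $\psi_i$, with the same limiting covariance. By Markov's inequality, the remainder is also conditionally negligible in probability.

*Part (iii).* Let $P_V$ project onto $V$, and put $P_\perp=I-P_V$. Choose smooth maps $F_0,F_1,F_2$, each with $q$ columns, such that all $3q$ columns are orthonormal for $[\cdot,\cdot]$. Put $\Gamma_j=F_0P_V+F_jP_\perp$ for $j=1,2$, and let $w'$ be a copy of $w$ independent of $(x,z)$. Using the same measurement errors, consider

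$$\begin{aligned}\text{Model 1:}\quad&\Gamma=\Gamma_1,\quad B=F_2P_\perp A,\quad\eta=\Gamma_2w';\\ \text{Model 2:}\quad&\Gamma=\Gamma_2,\quad B=F_1P_\perp A,\quad\eta=\Gamma_1w'.\end{aligned}\tag{A4}$$

Both satisfy Assumptions 1–4, and they have the same $B^*$. In Model 1, the characteristic functional of $(x,r)$ at $(\xi,t)$ is $\Phi(\xi,\Gamma_1^\top t)\Phi(0,\Gamma_2^\top t)$. In Model 2 the indices are exchanged. Since $(\Gamma_1-\Gamma_2)^\top t\perp V$, the two agree by (A2).

Thus $(x,y^\circ)$ has the same law in both models. The values of $Bc$ differ by $(F_2-F_1)P_\perp Ac\ne0$. ∎

### A.3. *Proof of Theorem 2*

We begin with a consequence of overlap. Let $\upsilon$ be a real function of $z$, with maximum $\bar\upsilon$, and let $\delta\in\mathbb R^{p-1}$. Given $x_*\in\mathcal X_a$, the essential supremum of $\upsilon+\delta^\top x_*$ lies between $\bar\upsilon+\min_{\mathcal X_a}\delta^\top x_*$ and $\bar\upsilon+\max_{\mathcal X_a}\delta^\top x_*$. By convexity it equals $\bar\upsilon+\delta^\top c_a$ for some $c_a\in\mathcal X_a$. Affine independence then gives:

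$$\text{if this essential supremum is the same for all }a,\text{ then }\delta=0.\tag{A5}$$

Reading a slope from the extreme component of a mixture is related to the transform limits of Kitamura & Laage (2018). We use it only to prove uniqueness and nonsingularity; the estimator uses bounded frequencies.

**LEMMA 3.** *Under Assumptions 1–3 and 5, for each fixed $f$ and almost every draw of the linear forms, the estimator $\hat b$ of §2.3 is asymptotically linear for $b$.*

*Proof.* Let $\upsilon=\langle f,\Gamma z\rangle$. Let $\phi_n$ now denote the characteristic function of $b_1+\langle f,e\rangle$. It converges uniformly on $[-1,1]$ to a characteristic function $\phi$. Put

$$\chi_a(\beta,t)=E[\exp\{\mathrm it(\upsilon+(b_*-\beta)^\top x_*)\}\mid x_*\in\mathcal X_a],\qquad\varphi_a=\phi_n\chi_a.$$

By (A1) and Lemma 1, $\hat\varphi_a-\varphi_a$ and its first derivatives in $\beta$ are $O_p(n^{-1/2})$, uniformly for bounded $\beta$ and $|t|\le1$. The second derivatives of $\hat\varphi_a$ in $\beta$ are bounded, because the cells are compact. When its argument is omitted, $\beta=b_*$.

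*Step 1: the pilot converges at a polynomial rate.* Choose $t_0\in(0,1]$ such that eventually $|\phi_n|\ge1/2$ on $[-t_0,t_0]$. Define the real-analytic function

$$\Lambda(\theta)=\sum_a\int_{-t_0}^{t_0}|\chi_a(\beta,t)Q_1(t)-\chi_1(\beta,t)Q_a(t)|^2\,dt.$$

The slope $b_*$, the distinct values of $\upsilon-\min\upsilon$ and their conditional probabilities give a zero of $\Lambda$ in some polytope. At any zero, analyticity gives $\chi_a(\beta,\cdot)Q_1=\chi_1(\beta,\cdot)Q_a$ on the whole line. This is an equality of convolutions of compactly supported probability measures. Right endpoints of supports add, and every $Q_a$ corresponds to a measure with right endpoint $\gamma_K$. By (A5), every zero therefore has $\beta=b_*$.

Let $\Theta$ be the first polytope containing a zero. On each earlier polytope $\Lambda$ is bounded away from zero, while $\|\hat\Delta\|=O_p(n^{-1/2})$ at a zero. So $\Theta$ is selected with probability tending to one.

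For almost every $\ell$, the minimizer $\theta^0$ of $\ell$ over the compact zero set in $\Theta$ is unique, since a support function is differentiable almost everywhere. With probability tending to one $\theta^0$ is feasible, so $\ell(\tilde\theta)\le\ell(\theta^0)$. Also $\Lambda(\tilde\theta)=O_p(\tau_n^2)$.

The Łojasiewicz inequality states that if a real-analytic function vanishes at just one point of a compact polytope, then its absolute value there is at least a constant times a power of the distance to that point (Bierstone & Milman, 1988, Theorem 6.4). Applying it on $\Theta\cap\{\ell\le\ell(\theta^0)\}$ gives, for some $\iota\in(0,1]$,

$$|\tilde\theta-\theta^0|=O_p(\tau_n^\iota).\tag{A6}$$

Write $\gamma^0,\pi^0,Q_a^0$ for the quantities belonging to $\theta^0$. They need not describe the true mixture, but they satisfy

$$\chi_aQ_1^0=\chi_1Q_a^0.\tag{A7}$$

*Step 2: the projection removes the mixture error.* Put $\rho_a=\varphi_a\tilde Q_1-\varphi_1\tilde Q_a$. By (A7),

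$$Q_1^0\rho_a=\varphi_1(Q_a^0\tilde Q_1-Q_1^0\tilde Q_a)\in\varphi_1N(\gamma^0,\tilde\gamma).$$

Let $\tilde\Pi$ project onto the orthogonal complement of this last space, so that $\tilde\Pi(Q_1^0\rho_a)=0$.

The basis of $N(\gamma,\gamma')$ with canonical initial conditions at zero depends smoothly on $(\gamma,\gamma')$, even where characteristic roots coincide. Its elements are analytic. They therefore remain linearly independent after multiplication by $\phi\chi_1$, which is nonzero near zero. Thus the Gram matrices defining $\hat\Pi$ and $\tilde\Pi$ have a common nonsingular limit.

By (A6), $\|\hat\Pi-\tilde\Pi\|=O_p(\tau_n^\iota)$. Both projections converge in probability to the projection $\Pi$ onto the orthogonal complement of $\phi\chi_1N(\gamma^0,\gamma^0)$. It follows that

$$\|\hat\Pi(\tilde Q_1\rho_a)\|=O_p(\tau_n^\iota)\|\rho_a\|.\tag{A8}$$

*Step 3: the projection retains the slope.* The limit $J_a$ of $\hat J_a$ satisfies

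$$J_a^\top\delta=-\mathrm it\phi\,(H_aQ_1^0-H_1Q_a^0),\qquad H_a(t)=E(\delta^\top x_*e^{\mathrm it\upsilon}\mid x_*\in\mathcal X_a).$$

Suppose that $\Pi(Q_1^0J_a^\top\delta)=0$ for all $a$. Cancelling $\phi$ near zero gives identities between exponential polynomials,

$$-\mathrm itQ_1^0(H_aQ_1^0-H_1Q_a^0)=\chi_1v_a,\qquad v_a\in N(\gamma^0,\gamma^0).$$

Compare the coefficients of $t\exp\{\mathrm it(\bar\upsilon+2\gamma_K^0)\}$. On the right, this frequency can come only from the largest frequencies of $\chi_1$ and of $N(\gamma^0,\gamma^0)$. The characteristic root $2\mathrm i\gamma_K^0$ is simple, so the coefficient is zero.

For the left side, put

$$m_a=\mathrm{pr}(\upsilon=\bar\upsilon\mid x_*\in\mathcal X_a),\qquad c_a=E(x_*\mid x_*\in\mathcal X_a,\upsilon=\bar\upsilon)\in\mathcal X_a.$$

We obtain

$$m_a\pi_{1K}^0\,\delta^\top c_a=m_1\pi_{aK}^0\,\delta^\top c_1.$$

The largest frequency in (A7) gives $m_a\pi_{1K}^0=m_1\pi_{aK}^0>0$. Hence $\delta^\top(c_a-c_1)=0$ for all $a$, and $\delta=0$.

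The least squares problem (6) therefore has a nonsingular limiting Gram matrix. So $\hat{\mathcal L}$ converges in probability, in operator norm, to a bounded real-linear map $\mathcal L$.

*Step 4: expansion.* Put $\delta=\tilde\beta-b_*$ and

$$\mathcal E_a=(\hat\varphi_a-\varphi_a)\tilde Q_1-(\hat\varphi_1-\varphi_1)\tilde Q_a=O_p(n^{-1/2}).$$

Taylor's theorem gives

$$\hat\Delta_a(\tilde\theta)=\rho_a+\mathcal E_a+\hat J_a^\top\delta+O(|\delta|^2).$$

Since $\|\hat\Delta(\tilde\theta)\|\le\tau_n$, this implies $\|\rho_a\|=O_p(\tau_n+|\delta|)$. Applying $\hat{\mathcal L}$ and using (A6) and (A8), we get

$$\hat{\mathcal L}\hat\Delta(\tilde\theta)=\delta+\hat{\mathcal L}\mathcal E+O_p(\tau_n^\iota)(\tau_n+|\delta|).$$

The left side is $O_p(\tau_n)$, so $\delta=O_p(\tau_n)$. Because $\tau_n^{1+\iota}=o(n^{-1/2})$,

$$\hat b_*-b_*=-\mathcal L\mathcal E+o_p(n^{-1/2}).$$

In $\mathcal E$ we may replace $\tilde Q_a$ by $Q_a^0$. By (A1) and Lemma 1, uniformly for $|t|\le1$,

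$$\hat\varphi_a-\varphi_a=\mathbb P_n\left[\frac{1(x_*\in\mathcal X_a)}{\mathrm{pr}(x_*\in\mathcal X_a)}\{e^{\mathrm it(b_1+\upsilon+\langle f,\eta\rangle)}-\phi\chi_a\}\right]+o_p(n^{-1/2}).$$

Thus $\hat b_*$ is asymptotically linear. So is $\hat b_1$, because $Ez=0$. ∎

To finish the proof of Theorem 2, let $u\perp V$. By Lemma 2, $u^\top z-u^\top Ax$ is independent of $x$. By (A5), the slope entries of $u^\top A$ vanish. Its intercept entry vanishes too, since $Ez=Ew=0$. Hence $\mathrm{ran}(A)\subset V$, and the columns of $B^*-B$ lie in $\mathrm{ran}(F)$. If $V=\{0\}$, the result follows from that for $\hat B^*$.

Otherwise, let $m$ be the first index for which $f_{1:m}^\top F$ has full column rank. By Theorem 1(i), the procedure selects $m$ with probability tending to one. Moreover,

$$B=B^*-F(f_{1:m}^\top F)^+(f_{1:m}^\top B^*-f_{1:m}^\top B).$$

Formula (7) is invariant to the basis of the span of $\hat F$. It therefore substitutes asymptotically linear estimators for $B^*$, $F$ and $f_{1:m}^\top B$ in this smooth expression. ∎

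### A.4. *Proof of Theorem 3*

*Part (i).* Changing the basis in (5) does not change the column space of $\hat G$. By Theorem 1(i), we may use a basis $\hat\Gamma=\Gamma+O_p(n^{-1/2})$. Then $\hat T$ minimizes $\mathrm{tr}\{T(\hat R+\lambda_n)T^\top\}$ subject to $T\hat\Gamma=I$.

In operator norm,

$$\hat R=\hat\Gamma\Sigma_w\hat\Gamma^\top+\mathbb P_n(e\otimes e)+O_p(n^{-1/2}).$$

Uniformly over feasible $T$, the objective thus equals

$$\mathrm{tr}\,\Sigma_w+\mathbb P_n|Te|^2+\{\lambda_n+O_p(n^{-1/2})\}\|T\|_{\rm HS}^2,$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

A pair $(u,v)\in\mathbb R^q\times\mathbb H$ is orthogonal to all pairs $(\Gamma^\top f,\Sigma^{1/2}f)$ exactly when $\Gamma u+\Sigma^{1/2}v=0$. So (10) holds exactly when the closure of these pairs contains $\mathbb R^q\times\{0\}$. Equivalently, there are bounded maps $T_0$ with $T_0\Gamma=I$ and $E|T_0\eta|^2$ arbitrarily small. Since

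$$\Omega(\lambda)=\min_{T\Gamma=I}\{E|T\eta|^2+\lambda\|T\|_{\rm HS}^2\},\tag{A9}$$

this also proves that (10) is equivalent to $\Omega(\lambda)\to0$.

Comparing $\hat T$ with $(T_0\hat\Gamma)^{-1}T_0$ gives

$$\mathbb P_n|\hat Te|^2+\tfrac12\lambda_n\|\hat T\|_{\rm HS}^2\le E|T_0\eta|^2+o_p(1).$$

Both terms on the left are therefore $o_p(1)$. Finally,

$$\hat z_i-z_i=\hat Te_i+\hat T\{(B_n-\hat B)x_i+(\Gamma_n-\hat\Gamma)z_i\}.\tag{A10}$$

By Theorem 1 or 2, $\mathbb P_n|\hat z-z|^2=o_p(1)$. As $E(zz^\top)$ is nonsingular, $\hat G$ recovers $Z$.

*Part (ii).* Take $0\ne u\perp V$ in (A4), and let $Y\in\mathbb R^n$ have entries $u^\top[F_2,y_i^\circ]$. In Model 2, $Y=Zu$, so recovery implies $|(I-P_{\hat G})Y|^2=o_p(n)$. This statement depends only on the law of $(x,y^\circ,\epsilon)$, and so it also holds in Model 1.

Recovery in Model 1 would then give $|(I-P_Z)Y|^2=o_p(n)$. But there $Y_i=u^\top(Ax_i+w_i')$, and $u^\top w_i'$ is nondegenerate and independent of $(x_i,z_i)$. This is a contradiction.

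*Part (iii).* Choose $u\ne0$ with $\Gamma u\in\mathrm{ran}(\Sigma^{1/2})$. By the Cameron–Martin theorem, translation by an element of this range gives an equivalent Gaussian law (Bogachev, 1998, §2.4). Translation of a Lebesgue density is continuous in total variation. Hence, for small $t\ne0$, the laws of $(x,z,\eta)$ and $(x,z+tu,\eta-t\Gamma u)$ are not mutually singular.

This translation changes $u^\top z$ but not $(x,y^\circ)$. If $u^\top z$ were almost surely a function of $(x,y^\circ)$, the two laws would be singular. So $v_i=\mathrm{var}(u^\top z_i\mid x_i,y_i^\circ)$ has positive mean.

We may assume that an estimator $\hat G$ has rank at most $q$. Conditioning on all $(x_i,y_i^\circ,\epsilon_i)$ gives

$$n^{-1}E|(I-P_{\hat G})Zu|^2\ge Ev_1-qn^{-1}E\max_iv_i\to Ev_1>0.$$

Recovery would make the left side tend to zero, because $n^{-1}|Zu|^2$ is uniformly integrable. ∎

### A.5. *Proof of Corollary 1*

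We first show that $V=\mathbb R^q$. Suppose that $0\ne u\perp V$. By §A.3, $u^\top A=0$. The $q+1$ values of $z$ are affinely independent, so $z_1+z_2$ determines the unordered pair of batches. Let $p_a(x)$ be the conditional probability of batch $a$. For batches $a,a'$ with different values of $u^\top z$, (2) gives

$$p_a(x_1)p_{a'}(x_2)=p_{a'}(x_1)p_a(x_2)\quad\text{almost surely}.$$

So $x$ has the same law in these two batches. Since $u^\top z$ is not constant, any two batches are linked in this way, directly or through a third. Thus $x$ is independent of $z$, a contradiction.

Next we show that $\max_i|\hat z_i-z_i|=o_p(1)$ in the basis used in (A10). Define $T_n$ by (5), with $\Gamma_n$ and $R_n=\Gamma_n\Sigma_w\Gamma_n^\top+\Sigma_n$ replacing $\hat F$ and $\hat R$. We have $\|\hat R-R_n\|=O_p(n^{-1/2})$, and the eigenvalues of $\Gamma_n^\top(R_n+\lambda_n)^{-1}\Gamma_n$ are bounded away from zero. The resolvent identity gives

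$$\|\hat T-T_n\|=O_p(n^{-1/2}\lambda_n^{-3})=O_p(n^{-1/8}).$$

Put $\lambda'=\max(\lambda_n,E\|e-\eta\|^2)$, which decreases polynomially by Lemma 1. Let $T'$ attain (A9) at $\lambda'$. Then $T'\Gamma_n\to I$ and

$$E|T'e|^2+\lambda_n\|T'\|_{\rm HS}^2\le3\Omega(\lambda').$$

The map $T_n$ minimizes the left-hand criterion subject to $T\Gamma_n=I$. Comparison with $(T'\Gamma_n)^{-1}T'$ gives $E|T_ne|^2=o(1/\log n)$. Gaussian tails now yield $\max_i|T_ne_i|=o_p(1)$. Since $\max_i(\|e_i\|+|x_i|)=O_p(\log n)$, the claim follows from (A10).

The change of basis to $\hat F$ has condition number $O_p(1)$. Hence, with probability tending to one, all within-batch distances are smaller than all between-batch distances, and single linkage finds the batches. On this event the adjusted slopes equal those from regression on $(X,Z)$. Their limit follows from Lemma 1 and the Jain–Marcus theorem. ∎

### A.6. *Proof of Proposition 1*

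*Part (i).* We have $\hat R\to R=\Gamma\Sigma_w\Gamma^\top+\Sigma$ in probability. Let $(\hat\sigma_j,\hat v_j)$, $j\le q$, be the leading eigenpairs; the $\hat\sigma_j$ have positive limits. The $j$th score vector has squared norm $n\hat\sigma_j$. Its squared distance from the columns of $Z^*$ is

$$|(I-P_{(X,Z)})(\langle e_i,\hat v_j\rangle)_{i\le n}|^2=n\{\langle\hat v_j,\Sigma\hat v_j\rangle+o_p(1)\}.$$

Recovery therefore forces $\Sigma\hat v_j\to0$, and hence $\hat\sigma_j\hat v_j=\Gamma\Sigma_w\Gamma^\top\hat v_j+o_p(1)$.

The $q$ orthonormal functions $\hat v_j$ thus asymptotically span $\mathrm{ran}(\Gamma)$, which gives $\Sigma\Gamma=0$. The $q$th and $(q+1)$th eigenvalues of $\hat R$ then converge to $\sigma_q$ and $\|\Sigma\|$ respectively, proving the inequality.

*Part (ii).* The condition on $\Sigma_n$ gives $\hat R-R=\mathbb P_n(r\otimes r-R)+o_p(n^{-1/2})$, uniformly as a kernel, by (A1). Across the spectral gap, the leading eigenprojection $\hat P$ is a differentiable function of $\hat R$ (Dauxois et al., 1982). So $\hat P\Gamma-\Gamma$ has a linear expansion in $\mathbb H$ with a square-integrable influence function.

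The operator $R$ maps $\mathbb H$ boundedly into the Hölder space. In supremum norm,

$$\hat R\hat P\Gamma=R\Gamma+(\hat R-R)\Gamma+R(\hat P\Gamma-\Gamma)+o_p(n^{-1/2}).$$

This is an asymptotically linear basis of the sample eigenspace, and its limit $R\Gamma$ spans $\mathrm{ran}(\Gamma)$. The expansion in the proof of Theorem 1(ii) and the proof of Theorem 3(i) need only such a basis. Condition (10) holds because $\mathrm{ran}(\Gamma)\subset\ker\Sigma$. ∎

### A.7. *Proof of Theorem 4*

Let $\psi$ be the influence function of $\hat\vartheta$, and let $\varsigma_i=\pm1$ record a split. Given the signs, each half is an independent and identically distributed sample of size $n\{1/2+o_p(1)\}$. The preceding proofs use the tuning constants only through their orders. They therefore apply to each half, with the same influence function. Hence

$$n^{1/2}(\hat\vartheta_+-\hat\vartheta_-)/2=n^{-1/2}\sum_i\varsigma_i\psi_i+o_p(1).$$

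For $M$ independent splits, the processes $\psi,\varsigma^{(1)}\psi,\ldots,\varsigma^{(M)}\psi$ are uncorrelated and have the same covariance. The scaled full-sample error and the $M$ scaled half-sample differences thus converge jointly to independent copies of one Gaussian process.

The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution (Bogachev, 1998, Ch. 4). The rank of the first norm among these $M+1$ norms is therefore asymptotically uniform, which gives the coverage $j/(M+1)$. ∎
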